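# CENTROID GAIN: THE SIZE BIAS OF THE t-LOSS, WITH APPLICATION TO HIGH-DIMENSIONAL CLUSTERING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper determines which partition minimizes the t-divergence clustering objective when the number of features $p$ is much larger than the sample size $n$. The objective charges a fixed price for every large cluster, so below a sharp threshold its global minimizer merges true classes and spends the freed centroids on a bounded number of points. For two Gaussian classes the critical squared separation is of order $p/n$, against $\sqrt{p/n}$ for the squared loss. A correction based on one random shuffle of the data restores the optimal order.

## 1 PROPOSED CENTROID GAIN

Replacing the squared error by a robust loss is usually expected to cost only a constant factor on clean data. Paul et al. (2024) make this replacement in the weighted $k$-means of Huang et al. (2005). With the t-loss $\phi(x)=x\tan^{-1}x$, they minimize

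$$f(\boldsymbol\Theta,\boldsymbol w)=\sum_{i=1}^n\min_{1\le j\le k}\sum_{l=1}^p w_l^\beta\,\phi(x_{il}-\theta_{jl}),\qquad w_l\ge0,\quad \sum_{l=1}^pw_l=1. \tag{1}$$

Their consistency result, which builds on Chakraborty & Das (2019), keeps $p$ fixed, while their experiments support the method for $p\gg n$. We ask: *which partition minimizes (1) when $p\gg n$?*

The answer depends on how much loss a centroid removes by fitting pure noise. We make the following assumptions.

**A1** The loss $\phi$ is even and $C^2$, with $\phi(0)=0$. The function $\phi''$ is positive and nonincreasing on $[0,\infty)$.

**A2** The noise is $\xi=\sigma Z$, where $Z\sim N(0,1)$, and $\sigma>0$ is independent of $Z$ and takes finitely many values.

A1 covers the t-loss, for which $\phi''(x)=2/(1+x^2)^2$, as well as the pseudo-Huber, log-cosh and squared losses. A2 covers Gaussian and contaminated Gaussian noise. Write $\psi=\phi'$, $L=\phi''(0)$ and $\kappa=\mathbb E\phi''(\xi)$. For independent copies $\xi_i$ of $\xi$, the *centroid gain* of a cluster of size $m$ is

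$$g_m=\mathbb E\Big[\sum_{i=1}^m\phi(\xi_i)-\min_\theta\sum_{i=1}^m\phi(\xi_i-\theta)\Big].$$

It has the following properties.

1. $g_1=\mathbb E\phi(\xi)$, and $0\le g_m\le L\sigma_{\max}^2$ for all $m$.
2. $g_m\to g_\infty:=\mathbb E\psi(\xi)^2/(2\kappa)$.
3. If $\phi$ is quadratic, then $g_m$ does not depend on $m$.
4. If $\phi$ is not quadratic, then $g_1>g_\infty$. Hence $g_*=\max_m g_m$ is attained on a finite set $M$ of sizes, and $\lambda:=g_*-g_\infty>0$.
5. If in addition the noise is Gaussian, then $g_1>g_m$ for every $m\ge2$. Thus $M=\{1\}$ and
$$\lambda=\mathbb E\phi(\xi)-\frac{\mathbb E\psi(\xi)^2}{2\,\mathbb E\psi'(\xi)}.$$

Property 2 is classical M-estimation theory (Huber, 1964), and a multiple of $g_\infty$ is the penalty in the robust information criterion of Ronchetti (1985). Properties 4 and 5 say that a robust centroid gains more from one point than from a large cluster. This advantage recurs in every feature. It therefore accumulates as $p$ grows, as in the incidental parameter problem of Neyman & Scott (1948).

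## 2 APPLICATIONS

**Application to High-Dimensional Clustering** We consider the following mixture model.

**A3** The observations form $k\ge2$ classes $A_1,\dots,A_k$ of sizes $N_a\ge\alpha n$. For $i\in A_a$ we have $x_{il}=\mu_{al}+\xi_{il}$, where the $\xi_{il}$ are independent copies of $\xi$. The means are arbitrary and may depend on $n$. We let $n\to\infty$ with $p/n\to\infty$ and $p\le e^{n/2}$. The loss, the noise law, $k$, $\alpha>0$ and $\beta$ are fixed. Either $\beta>1$, or $\beta=0$, which means no feature weighting.

Let $\Phi(x)=\mathbb E\phi(x+\xi)$. For a partition $\mathcal C=\{C_j\}$ of $\{1,\dots,n\}$ and $x\in\mathbb R^n$, put

$$D_{\mathcal C}(x)=\sum_j\min_\theta\sum_{i\in C_j}\phi(x_i-\theta),\qquad \bar D_{\mathcal C}(x)=\sum_j\min_\theta\sum_{i\in C_j}\Phi(x_i-\theta).$$

Let $x^l\in\mathbb R^n$ be the $l$-th feature and $\mu^l$ its mean. With $\gamma=1/(\beta-1)$, define

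$$h(y)=\frac{ng_1}{\gamma}\Big[1-\Big(\frac{ng_1}{y}\Big)^\gamma\Big],\qquad F(\mathcal C)=\frac1p\sum_l h\big(D_{\mathcal C}(x^l)\big),\qquad W(\mathcal C)=\frac1p\sum_l h\big(\bar D_{\mathcal C}(\mu^l)\big).$$

Fix the partition in (1) and optimize the centroids and weights. The result is $(\sum_lD_{\mathcal C}(x^l)^{-\gamma})^{-1/\gamma}$, by Hölder's inequality when $\beta>1$ and directly when $\beta=0$. This is an increasing function of $F(\mathcal C)$. Almost surely, any cluster with two or more points can be split so that $F$ strictly decreases. A global minimizer of (1) therefore induces a minimizer $\hat{\mathcal C}$ of $F$ among partitions into $k$ nonempty clusters.

The quantity $W(\mathcal C)\ge0$ measures the signal that $\mathcal C$ leaves unexplained. Let $W_j$ be its minimum over all ways of merging the true classes into $j$ groups, so that $W_1\ge\dots\ge W_k=0$. Let $\operatorname{err}(\mathcal C)$ be the fraction of misclassified points under the best matching of clusters to classes.

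**Theorem 1.** *Assume A1–A3 with $\phi$ not quadratic. Assume also that $W_1=O(1+W_{k-1})$, which always holds for $k=2$. Suppose that, for some fixed $r\in\{1,\dots,k\}$ and $\delta>0$, and all large $n$,*

$$W_r+\lambda r+\delta\le W_j+\lambda j\qquad\text{for all }j\ne r.$$

*Then, with probability tending to one, exactly $k-r$ clusters of $\hat{\mathcal C}$ have size in $M$. Under Gaussian noise these clusters are singletons. Moreover, $W(\hat{\mathcal C})=W_r+o_P(1+W_1)$, and $\operatorname{err}(\hat{\mathcal C})\to0$ in probability if and only if $r=k$.*

Thus (1) selects its own number of large clusters even when it is given the true $k$. It behaves like the penalized criterion of Kulis & Jordan (2012), with a penalty $\lambda$ that the user never chose.

For two equal classes with means $\pm u$, we have $W_1=p^{-1}\sum_lh(n\Phi(u_l))$. The minimizer recovers the classes if $\liminf W_1>\lambda$. If $\limsup W_1<\lambda$, it *collapses*: all but a bounded number of points fall in one cluster. This has three consequences.

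* *Many weak features.* If $\|u\|_\infty\to0$, then $W_1\sim\kappa n\|u\|^2/(2p)$. For every $\beta$ in A3, the sharp threshold is
$$\|u\|^2=\frac{2\lambda}{\kappa}\cdot\frac pn.$$
For the t-loss and $N(0,1)$ noise, $\kappa=1$, and numerical integration gives $g_1\approx0.656$ and $g_\infty\approx0.555$. So $2\lambda/\kappa\approx0.20$.
* *Few strong features.* If $\beta>1$, then $h\le(\beta-1)ng_1$. Suppose $u$ has $s$ nonzero entries and $\limsup ns/p<\lambda/((\beta-1)g_1)$. Then the minimizer collapses however large those entries are.
* *Outliers.* The t-loss satisfies $\phi(x)\ge\frac\pi2|x|-1$ and $|\psi|\le\frac\pi2$. For noise $(1-\varepsilon)N(0,1)+\varepsilon N(0,\sigma_1^2)$, this gives
$$\lambda\ge\varepsilon\big(\sigma_1\sqrt{\pi/2}-1\big)-\frac{\pi^2}{8(1-\varepsilon)}.$$
The threshold grows without bound with the outlier scale, although $\psi$ is bounded.

For the squared loss, Giraud & Verzelen (2019) obtained recovery at squared separation of order $\sqrt{p/n}$. Ndaoud (2022, Theorem 7 of the arXiv version) proved that, for two classes with $N(0,1)$ noise, vanishing error is achievable in the minimax sense if and only if $\|u\|^2\gg1+\sqrt{p/n}$. By Theorem 1, every nonquadratic loss in A1 misses this order by the unbounded factor $\sqrt{p/n}$.

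The closest known failures have other causes. Lederman et al. (2026) show that Lloyd's algorithm gets stuck at its initial partition in high dimension. Royer (2017) corrects a bias of $k$-means that comes from unequal class covariances. Theorem 1 concerns the global minimizer, with the same noise in every class. We know of no earlier sharp threshold for a robust centroid objective with $p\gg n$.

**Application to Bias Correction** The bias depends only on the cluster sizes, so it can be measured on a partition that carries no information. Draw one uniformly random ordering of the observations, independently of the data. Given $\mathcal C$ with sizes $n_1\le\dots\le n_k$, let $\mathcal C^\circ$ cut this ordering into consecutive blocks of those sizes. Define

$$\tilde{\mathcal C}\in\arg\min_{\mathcal C}\ \{F(\mathcal C)-F(\mathcal C^\circ)\},$$

where $\mathcal C$ ranges over partitions into $k$ nonempty clusters. The constant $g_1$ only rescales this criterion, so the noise law need not be known. The idea of subtracting a null reference comes from the gap statistic (Tibshirani et al., 2001) and its permutation version (Witten & Tibshirani, 2010).

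**Theorem 2.** *Under A1–A3, there are a constant $C$ and a sequence $\epsilon_n\to0$ such that, with probability tending to one,*

$$W_{k-1}\operatorname{err}(\tilde{\mathcal C})\le\epsilon_nW_1+C\sqrt{n/p}.$$

*If $\phi$ is quadratic and the noise is Gaussian, the uncorrected minimizer $\hat{\mathcal C}$ satisfies the same bound.*

For two equal classes with $\|u\|_\infty=O(1)$, we have $W_1\asymp n\|u\|^2/p$. The error then vanishes as soon as $\|u\|^2\gg\sqrt{p/n}$. Table 1 collects the results.

Table 1: Separation giving vanishing error for two equal classes with means $\pm u$, $\|u\|_\infty\to0$ and $N(0,1)$ noise.

| Criterion | Condition on $\lVert u\rVert^2$ | Source |
|---|---|---|
| Minimax benchmark | $\gg\sqrt{p/n}$ | Ndaoud (2022) |
| (1) with the squared loss | $\gg\sqrt{p/n}$ | Theorem 2 |
| (1) with the t-loss | above $(2\lambda/\kappa)\,p/n\approx0.20\,p/n$, with collapse below | Theorem 1 |
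| Corrected t-loss | $\gg\sqrt{p/n}$ | Theorem 2 |

These results describe global minimizers under independent noise. They do not contradict the benchmarks of Paul et al. (2024), which report local solutions on real data. We do not treat losses that fail to be $C^2$ or noise with polynomial tails, and we prove $M=\{1\}$ only for Gaussian noise.

## A PROOF OF PROPERTIES

Below, $\xi$ also denotes a vector of independent copies of the noise, and $\mathcal O$ is the partition with one cluster. Constants $C$ depend only on the quantities fixed in A3. We first record two sets of tools.

**Derivatives.** Let $\hat\theta_j$ be the centroid of $C_j$, so that $\sum_{i\in C_j}\psi(x_i-\hat\theta_j)=0$. For $i\in C_j$ put $\omega_i=\phi''(x_i-\hat\theta_j)$. The implicit function theorem gives

$$\partial_i\hat\theta_j=\frac{\omega_i}{\sum_{i'\in C_j}\omega_{i'}},\qquad \partial_iD_{\mathcal C}=\psi(x_i-\hat\theta_j),\qquad \partial_v^2D_{\mathcal C}=\sum_j\min_c\sum_{i\in C_j}\omega_i(v_i-c)^2\le L\|v\|^2. \tag{2}$$

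Since $0<\phi''\le L$, integration from $y$ to $x$ gives

$$(\psi(x)-\psi(y))^2\le2L\,[\phi(x)-\phi(y)-\psi(y)(x-y)].$$

Let $G$ be either $D_{\mathcal O}-D_{\mathcal C}$ or $\sum_i\phi(x_i)-D_{\mathcal C}$. Then

$$\|\nabla D_{\mathcal C}\|^2\le2LD_{\mathcal C},\qquad\|\nabla G\|^2\le2LG. \tag{3}$$

The first bound uses $y=0$. The second uses $y=x_i-\hat\theta_j$, for which the linear terms sum to zero within each cluster.

**Concentration.** The ratio of the density of $\xi$ to that of $N(0,\sigma_{\max}^2)$ is bounded above and away from zero. By the Holley–Stroock perturbation theorem and tensorization, all products of its law satisfy a logarithmic Sobolev inequality with one constant. The Poincaré inequality and Herbst's bound follow (Bakry et al., 2014, Chapter 5). Thus $\operatorname{Var}Y\le C\,\mathbb E\|\nabla Y\|^2$ for $C^1$ functions $Y$ of the noise, and $\mathbb P(|Y-\mathbb EY|>t)\le2e^{-t^2/C}$ for 1-Lipschitz $Y$.

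If $Y\ge0$ and $\|\nabla Y\|^2\le CY$, then $\sqrt Y$ is Lipschitz and has bounded variance. Hence

$$\mathbb P\big(|\sqrt Y-\sqrt{\mathbb EY}|>C+t\big)\le2e^{-t^2/C}. \tag{4}$$

For such $Y$, a bound $\mathbb EY=O(1)$ implies $\mathbb EY^2=O(1)$.

**Proof of Property 1.** The value of $g_1$ is immediate. We show more generally that, for every $\mu\in\mathbb R^n$ and every partition with $j$ clusters,

$$0\le\bar D_{\mathcal C}(\mu)-\mathbb ED_{\mathcal C}(\mu+\xi)\le jL\sigma_{\max}^2. \tag{5}$$

Property 1 is the case $\mu=0$, $j=1$. By additivity it suffices to treat one cluster, with centroid $\hat\theta$. The left inequality holds because the expectation of a minimum is at most the minimum of the expectations.

The function $K(x,\theta)=\phi(x-\theta)+Lx\theta$ satisfies $\partial_x\partial_\theta K\ge0$. With the other coordinates fixed, $\hat\theta$ is increasing in $x_i$. So, for an independent copy $x_i'$ of $x_i=\mu_i+\xi_i$,

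$$K(x_i,\hat\theta(x_i))+K(x_i',\hat\theta(x_i'))\ge K(x_i',\hat\theta(x_i))+K(x_i,\hat\theta(x_i')).$$

Taking expectations gives a covariance bound of the kind studied by Efron (2004):

$$\mathbb E\Phi(\mu_i-\hat\theta)-\mathbb E\phi(x_i-\hat\theta)\le L\,\mathbb E[\xi_i\hat\theta]\le L\sigma_{\max}^2\,\mathbb E\,\partial_i\hat\theta.$$

The last step is Gaussian integration by parts, conditionally on the scales. Sum over $i$, and use $\sum_i\partial_i\hat\theta=1$ and $\sum_i\Phi(\mu_i-\hat\theta)\ge\bar D_{\mathcal O}(\mu)$. □

**Proof of Property 2.** Let $G_m$ be the variable whose mean is $g_m$, and let $\hat\theta$ be the centroid of $\xi_1,\dots,\xi_m$. For $t>0$ we have $\mathbb E\psi(\xi-t)<0<\mathbb E\psi(\xi+t)$. The law of large numbers therefore gives $\hat\theta\to0$ in probability.

Since $\phi''$ is uniformly continuous, $m^{-1}\sum_i\phi''(\xi_i-\theta)\to\kappa$ in probability, uniformly over $|\theta|\le|\hat\theta|$. Taylor expansion at $\hat\theta$ yields

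$$\sum_i\psi(\xi_i)=m\hat\theta\,(\kappa+o_P(1)),\qquad G_m=\tfrac12m\hat\theta^2(\kappa+o_P(1)).$$

By the central limit theorem, $G_m$ converges in law to $g_\infty\chi_1^2$. Property 1, (3) and (4) bound $\mathbb EG_m^2$ uniformly, so the means converge. □

**Proof of Property 3.** For $\phi(x)=Lx^2/2$ we have $G_m=Lm\bar\xi^2/2$, whose mean is $L\,\mathbb E\xi^2/2$. □

**Proof of Property 4.** First let $\sigma^2=s$ be constant. We use the standard interpolation along the heat semigroup. Put $U(t,x)=\mathbb E\phi(x+\sqrt tZ)$, so that $U_t=U_{xx}/2$.

The function $\phi''$ is a nonnegative constant plus a nonzero mixture of indicators of bounded symmetric intervals. Shifting such an interval strictly decreases its centered Gaussian measure. Hence

$$0<U_{xx}(t,x)<U_{xx}(t,0)\quad(t>0,\ x\ne0),\qquad \frac12\int_0^sU_{xx}(t,0)\,dt=U(s,0)=g_1. \tag{6}$$

Let $X_t=\sqrt{s-t}\,Z$. The heat equation gives $\frac d{dt}\mathbb EU_x(t,X_t)^2=-\mathbb EU_{xx}(t,X_t)^2$. Also $U_x(s,0)=0$ and $\mathbb EU_{xx}(t,X_t)=\kappa$. Therefore

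$$\mathbb E\psi(\xi)^2=\int_0^s\mathbb EU_{xx}(t,X_t)^2\,dt<\kappa\int_0^sU_{xx}(t,0)\,dt=2\kappa g_1.$$

For random $\sigma$, apply this conditionally on $\sigma$. The function $\mathbb E[\phi(\xi)\mid\sigma]$ increases with $\sigma$, while $\mathbb E[\phi''(\xi)\mid\sigma]$ decreases. The mean of their product is thus at most $g_1\kappa$, and again $\mathbb E\psi(\xi)^2<2\kappa g_1$. The remaining claims follow from Property 2. □

**Proof of Property 5.** Keep $s$ and $U$, and let $V(t,x)=\min_\theta\sum_{i=1}^mU(t,x_i-\theta)$. Write $\omega_i=U_{xx}(t,x_i-\theta)$ at the minimizing $\theta$. The envelope theorem and (2), applied to the loss $U(t,\cdot)$, give

$$V_t=\frac12\sum_i\omega_i,\qquad \Delta V=\sum_i\omega_i-\frac{\sum_i\omega_i^2}{\sum_i\omega_i}.$$

Both $V_t$ and the Hessian of $V$ are bounded. For $X_t\sim N(0,(s-t)I_m)$ we may therefore differentiate under the expectation, obtaining $\frac d{dt}\mathbb EV(t,X_t)=\mathbb E[V_t-\frac12\Delta V]$. Since $V(s,0)=mg_1$,

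$$g_m=V(s,0)-\mathbb EV(0,X_0)=\frac12\int_0^s\mathbb E\,\frac{\sum_i\omega_i^2}{\sum_i\omega_i}\,dt.$$

For $m\ge2$ and $0<t<s$, the residuals $x_i-\theta$ at $X_t$ are almost surely not all zero. By (6), the ratio is then strictly below $U_{xx}(t,0)$, and so $g_m<g_1$. □

## B UNIFORM EXPANSION OF THE OBJECTIVE

**Theorem 3.** *Assume A1–A3. There are a random variable $\zeta$, a sequence $\epsilon_n\to0$, and numbers $b(\mathcal C)$ depending on $\mathcal C$ only through its cluster sizes $n_j$, such that the following hold for all partitions with at most $k$ clusters.*

1. *$b(\mathcal C)=b(\mathcal O)+g_n-\sum_jg_{n_j}+O(n^{-1/2})$, uniformly in $\mathcal C$.*
2. *With probability tending to one, simultaneously for all $\mathcal C$,*
$$|F(\mathcal C)-\zeta-W(\mathcal C)-b(\mathcal C)|\le\epsilon_nW_1+C\sqrt{n/p}.$$

*Proof.* We first remove the singularity of $h$ at zero. For large $n$, every partition contains at least $n/3$ disjoint pairs of points with each pair inside one cluster. By convexity, a pair $\{i,i'\}$ contributes at least $2\phi((x_i-x_{i'})/2)$ to $D_{\mathcal C}$. These differences are independent and have densities at most $1/\sigma_{\min}$.

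Choose $t$ so large that $\sigma_{\min}^{-1}\int e^{-2t\phi(y/2)}dy\le(e^2k)^{-3}$, and put $\eta=\min(1/t,g_1/2)$. Markov's inequality gives

$$\mathbb P\big(D_{\mathcal C}(x^l)\le\eta n\big)\le e^n(e^2k)^{-n}.$$

There are at most $k^n$ partitions. So, with probability at least $1-pe^{-n}$, we have $D_{\mathcal C}(x^l)>\eta n$ for all $\mathcal C$ and $l$.

We may thus replace $h$ on $[0,\eta n]$ by its second-order Taylor polynomial at $\eta n$. This leaves $F$ unchanged on that event. It also leaves $W$ unchanged, because $\bar D_{\mathcal C}\ge ng_1$. The modified $h$ is $C^2$ on $[0,\infty)$ and satisfies

$$0<h'\le C,\qquad 0\le-h''\le C/n,\qquad -yh''(y)\le Ch'(y),\qquad h'(ng_1)=1. \tag{7}$$

Define $e_{\mathcal C}(\mu)=\mathbb Eh(D_{\mathcal C}(\mu+\xi))$ and $b(\mathcal C)=e_{\mathcal C}(0)$.

**Proof of part (1):** By (3), (5) and the Poincaré inequality,

$$\mathbb E\big(D_{\mathcal C}(\xi)-ng_1\big)^2\le Cn. \tag{8}$$

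Let $G=D_{\mathcal O}(\xi)-D_{\mathcal C}(\xi)$. Then $\mathbb EG=\sum_jg_{n_j}-g_n=O(1)$, so $\mathbb EG^2=O(1)$ by (3) and (4). By (7),

$$\big|h(D_{\mathcal O})-h(D_{\mathcal C})-G\big|\le\frac CnG\,\big(|D_{\mathcal O}-ng_1|+|D_{\mathcal C}-ng_1|\big).$$

The Cauchy–Schwarz inequality and (8) bound the expectation of the right side by $Cn^{-1/2}$.

**Proof of part (2):** There are three steps.

*Step 1: a bounded error for every mean.* We claim that, for all $\mu\in\mathbb R^n$,

$$|e_{\mathcal C}(\mu)-h(\bar D_{\mathcal C}(\mu))|\le C. \tag{9}$$

Let $D=D_{\mathcal C}(\mu+\xi)$ and $d=\mathbb ED$. For $y\ge0$,

$$|h(y)-h(d)-h'(d)(y-d)|\le C(y-d)^2/d.$$

This follows from $-yh''(y)\le C$ when $y\ge d/2$, and from $h'\le C$ otherwise. By (3) and the Poincaré inequality, $\operatorname{Var}D\le Cd$. Hence $|\mathbb Eh(D)-h(d)|\le C$. Now (5) and $h'\le C$ give (9).

*Step 2: a small relative error.* Let $\mu$ be constant on each class, and put $\tau=h(\bar D_{\mathcal O}(\mu))$. We claim that, uniformly in $\mu$ and $\mathcal C$,

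$$|e_{\mathcal C}(\mu)-b(\mathcal C)-h(\bar D_{\mathcal C}(\mu))|\le o(1)\,\tau. \tag{10}$$

If $\tau=0$, then $\mu$ is constant and the left side vanishes. By passing to subsequences, it suffices to treat sequences $(\mu,\mathcal C)$ along which $\tau\to\infty$ or $0<\tau=O(1)$. The first case follows from (9), applied at $\mu$ and at $0$.

Suppose $\tau=O(1)$. Let $\Phi_0=\Phi-g_1$ and $H(y)=h(ng_1+y)$. The function $H$ is increasing, and $H(y)/y\to1$ uniformly on bounded subsets of $(0,\infty)$. Adding a constant to $\mu$ changes nothing, so we may assume

$$\bar D_{\mathcal O}(\mu)-ng_1=\sum_i\Phi_0(\mu_i)=O(1).$$

Each value of $\mu$ occurs at least $\alpha n$ times, and therefore $\|\mu\|_\infty\to0$. The minimizers in $\bar D_{\mathcal C}(\mu)$ lie between the extreme entries of $\mu$, and $\Phi_0(x)\sim\kappa x^2/2$ at zero. With $Q(v)=\sum_j\min_c\sum_{i\in C_j}(v_i-c)^2$, we obtain

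$$\tau=(\kappa/2+o(1))\|\mu\|^2,\qquad h(\bar D_{\mathcal C}(\mu))=\tfrac\kappa2Q(\mu)+o(\|\mu\|^2). \tag{11}$$

Let $v=\mu/\|\mu\|$, so that $\|v\|_\infty^2\le1/(\alpha n)$. Define

$$Y=\partial_v^2(h\circ D_{\mathcal C})-\kappa Q(v)=h''(D_{\mathcal C})(\partial_vD_{\mathcal C})^2+h'(D_{\mathcal C})\,\partial_v^2D_{\mathcal C}-\kappa Q(v).$$

We show that $\mathbb EY(\xi)^2\to0$. The function $\partial_vD_{\mathcal C}$ is odd and $L$-Lipschitz, so its fourth moment at $\xi$ is bounded. The first term is therefore $O(1/n)$ in $L^2$. Next, $h'(D_{\mathcal C}(\xi))\to1$ in $L^2$ by (7) and (8). Finally, the minimizers $c$ in (2) and in $Q(v)$ satisfy $|c|\le\|v\|_\infty$, and $v$ is constant on classes. Hence

$$|\partial_v^2D_{\mathcal C}-\kappa Q(v)|\le\frac4{\alpha n}\sum_{j,a}\Big|\sum_{i\in C_j\cap A_a}(\omega_i-\kappa)\Big|.$$

Let $\rho_m=\mathbb E\sup_x|\phi''(x-\hat\theta)-\phi''(x)|$, where $\hat\theta$ is the centroid of $m$ noise variables. Then $\rho_m\le L$, and $\rho_m\to0$ as in the proof of Property 2. Comparing $\omega_i$ with $\phi''(\xi_i)$ bounds the expectation of the last display by

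$$\frac4{\alpha n}\Big(k^2L\sqrt n+k\max_{m\le n}m\rho_m\Big)\longrightarrow0.$$

Since $0\le\partial_v^2D_{\mathcal C}\le L$, this convergence also holds in $L^2$. Thus $\mathbb EY(\xi)^2\to0$.

To transfer this to shifted noise, let $q$ be the density of one noise variable. Convexity of $(x,y)\mapsto x^2/y$ and the corresponding Gaussian identity give $\int q(x-z)^2/q(x)\,dx\le e^{z^2/\sigma_{\min}^2}$. By (11), $\|\mu\|=O(1)$. The Cauchy–Schwarz inequality now gives

$$\sup_{0\le t\le1}\mathbb E|Y(t\mu+\xi)|\le e^{\|\mu\|^2/(2\sigma_{\min}^2)}\big(\mathbb EY(\xi)^2\big)^{1/2}\longrightarrow0.$$

The function $e_{\mathcal C}$ is even, so its gradient vanishes at zero. Taylor's formula yields

$$e_{\mathcal C}(\mu)-b(\mathcal C)=\|\mu\|^2\int_0^1(1-t)\big[\kappa Q(v)+\mathbb EY(t\mu+\xi)\big]dt=\tfrac\kappa2Q(\mu)+o(\|\mu\|^2).$$

Together with (11), this proves (10). Averaging (10) over the features gives, uniformly in $\mathcal C$,

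$$\mathbb EF(\mathcal C)=W(\mathcal C)+b(\mathcal C)+o(1)\,W_1. \tag{12}$$

*Step 3: concentration.* For one feature write $T=D_{\mathcal O}$, $D=D_{\mathcal C}\le T$ and $\Gamma=h(T)-h(D)$. Then

$$\nabla\Gamma=h'(T)\nabla(T-D)-\big(h'(D)-h'(T)\big)\nabla D.$$

Concavity and (7) give

$$h'(T)(T-D)\le\Gamma,\qquad D\big(h'(D)-h'(T)\big)\le\int_D^T-yh''(y)\,dy\le C\Gamma.$$

With (3) and $h'\le C$, these imply $\|\nabla\Gamma\|^2\le C\Gamma$.

Different features involve disjoint variables, so $S_{\mathcal C}=p\,(F(\mathcal O)-F(\mathcal C))$ also satisfies $\|\nabla S_{\mathcal C}\|^2\le CS_{\mathcal C}$. By (9), $\mathbb ES_{\mathcal C}\le p(W_1+C)$. Apply (4) with $t$ a large multiple of $\sqrt n$, and take a union bound over the partitions. With probability at least $1-2e^{-n}$,

$$\frac1p|S_{\mathcal C}-\mathbb ES_{\mathcal C}|\le\frac Cp\big(\sqrt{n\,\mathbb ES_{\mathcal C}}+n\big)\le C\sqrt{n/p}\,(1+W_1)\qquad\text{for all }\mathcal C.$$

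Take $\zeta=F(\mathcal O)-\mathbb EF(\mathcal O)$ and use (12). The term $C\sqrt{n/p}\,W_1$ is absorbed into $\epsilon_nW_1$. □

## C PROOF OF THEOREM 1

We first derive two lower bounds on $W$. For a nonnegative matrix $P=(P_{ja})$, put

$$\mathcal W(P)=\frac1p\sum_lH\Big(\sum_j\min_\theta\sum_aP_{ja}N_a\Phi_0(\mu_{al}-\theta)\Big).$$

Then $W(\mathcal C)=\mathcal W(P)$ for $P_{ja}=|C_j\cap A_a|/N_a$. Here $\Phi_0\ge0$, and $H$ is increasing and concave with $H(0)=0$. So $\mathcal W$ is concave and nondecreasing in each entry, and $\mathcal W(tP)\ge t\mathcal W(P)$ for $0\le t\le1$.

Suppose the columns of $P$ sum to one. Send each class $a$ independently to row $j$ with probability $P_{ja}$, and let $\mathcal B$ be the resulting merge of the classes. Jensen's inequality gives $\mathcal W(P)\ge\mathbb EW(\mathcal B)$.

If $j$ clusters of $\mathcal C$ contain all but $o(n)$ points, delete the other rows of $P$. The column sums are then $1-o(1)$. Normalizing them and applying the preceding facts gives

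$$W(\mathcal C)\ge(1-o(1))\,W_j. \tag{13}$$

For the second bound, let $\mathcal C$ have $k$ clusters. Choose $\pi(a)$ with $P_{\pi(a),a}\ge1/k$. If $\pi$ is not a bijection, then $\mathcal B$ merges two classes with probability at least $1/k^2$. If $\pi$ is a bijection, some class $a$ has $1-P_{\pi(a),a}\ge\operatorname{err}(\mathcal C)$. Then $P_{\pi(a'),a}\ge\operatorname{err}(\mathcal C)/k$ for some $a'\ne a$, and $\mathcal B$ merges $a$ with $a'$ with probability at least $\operatorname{err}(\mathcal C)/k^2$. In both cases,

$$W(\mathcal C)\ge k^{-2}\operatorname{err}(\mathcal C)\,W_{k-1}. \tag{14}$$

Now define

$$J(\mathcal C)=W(\mathcal C)+\sum_{j=1}^k(g_*-g_{n_j}).$$

On the event of Theorem 3, $\hat{\mathcal C}$ minimizes $J$ up to a deterministic error $o(1+W_1)$. For a competitor, take an optimal merge into $r$ groups and split off $k-r$ clusters with sizes in $M$. Splitting does not increase $W$. Each of the $r$ large clusters contributes $\lambda+o(1)$ to the sum in $J$, and the others contribute zero. Hence

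$$J(\hat{\mathcal C})\le W_r+\lambda r+o(1+W_1). \tag{15}$$

It suffices to prove the conclusions for every deterministic sequence of partitions satisfying (15). In doing so we may pass to subsequences, which leaves two cases.

Suppose $W_1\to\infty$. Then $W_{k-1}\ge W_1/C\to\infty$, which forces $r=k$. By (15), $W(\hat{\mathcal C})=o(W_1)$, and (14) gives $\operatorname{err}(\hat{\mathcal C})\to0$. In particular, every cluster size tends to infinity, so none lies in $M$.

Suppose $W_1=O(1)$. We may assume that $j\ge1$ of the cluster sizes tend to infinity and that the others are constants $m_1,\dots,m_{k-j}$. By Property 2 and (13),

$$J(\hat{\mathcal C})=W(\hat{\mathcal C})+\lambda j+\sum_{i=1}^{k-j}(g_*-g_{m_i})+o(1),\qquad W(\hat{\mathcal C})\ge W_j-o(1).$$

Comparison with (15) and the gap $\delta$ forces $j=r$. It then forces $g_{m_i}=g_*$ for every $i$, and $W(\hat{\mathcal C})=W_r+o(1)$. Thus exactly $k-r$ sizes lie in $M$.

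If $r=k$, the gap condition gives $W_{k-1}\ge\lambda+\delta$, and (14) gives $\operatorname{err}(\hat{\mathcal C})\to0$. If $r<k$, some class is matched to a cluster of bounded size, so $\operatorname{err}(\hat{\mathcal C})\ge\alpha-o(1)$. □

## D PROOF OF THEOREM 2

In the random ordering, the positions of class $a$ form a sample of size $N_a$ drawn without replacement. Fix an interval $I$ of positions. By the inequality of Hoeffding (1963), the fraction of class $a$ lying in $I$ differs from $|I|/n$ by more than $n^{-1/4}$ with probability at most $2e^{-2\alpha\sqrt n}$. There are at most $kn^2$ pairs $(a,I)$. So, with probability tending to one, no such deviation occurs.

On this event, let $P$ be the matrix of any $\mathcal C^\circ$ and put $q_j=\min_aP_{ja}$. Then $1-kn^{-1/4}\le\sum_jq_j\le1$. Replacing each $P_{ja}$ by $q_j$ and using the concavity of $H$ gives

$$(1-kn^{-1/4})\,W_1\le W(\mathcal C^\circ)\le W_1,$$

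where the upper bound holds because $\mathcal C^\circ$ refines $\mathcal O$.

The partitions $\mathcal C$ and $\mathcal C^\circ$ have the same sizes, so $b(\mathcal C)=b(\mathcal C^\circ)$ exactly. Theorem 3 now gives, uniformly in $\mathcal C$,

$$F(\mathcal C)-F(\mathcal C^\circ)=W(\mathcal C)-W_1+o(1)\,W_1+O(\sqrt{n/p}).$$

The true partition has $W=0$. Comparing $\tilde{\mathcal C}$ with it yields $W(\tilde{\mathcal C})\le o(1)\,W_1+C\sqrt{n/p}$, and (14) proves the first claim.

For a quadratic loss and Gaussian noise, $D_{\mathcal C}(\xi)$ is distributed as a fixed multiple of $\chi^2_{n-k}$ for every partition into $k$ nonempty clusters. Hence $b(\mathcal C)$ is constant on these partitions, and the same comparison applies to $F$ itself. □
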